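# Learning Convex Sets by Gradient Descent on Sublinear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear networks describe convex bodies without constraints, at the price of a nonconvex training problem. We prove that plain gradient descent nevertheless fits every convex body, for any distribution of the samples, provided that the random initial neurons cover the target. With $m$ neurons in $\mathbb R^d$, the loss falls below $Cm^{-1/(2d+2)}\log m$ after polynomially many steps. Without covering, the same networks can stall for a superpolynomial time. The proof rests on a comparison principle for the training dynamics, which we also apply to a free boundary problem.

## 1 Introduction

### 1.1 Neural Parametrizations of Convex Sets

Classical methods for optimizing over convex sets use polytopes [3], or expand the support function in a basis and impose curvature inequalities [4]. Martinet [1] removed these inequalities by representing the gauge or support function with a homogeneous log-sum-exp network. He proved that such networks are dense among convex bodies, and trained them successfully on reconstruction and shape optimization problems. Further applications appear in [2]. Related approximation results for convex functions can be found in [5, 6].

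These theorems show that good weights exist. They do not show that training finds them. The issue is serious: a neuron lying well inside the convex hull of the others receives an exponentially small gradient, so a very wide network may behave like a very narrow one.

### 1.2 Convergence of Training

Fitting a maximum of affine functions is usually done by local methods [7, 8]. The guarantees of [9, 10] concern max-affine targets, a random design, and an initialization close to the true parameters.

For wide networks there are two general theories. Linearization [11] requires the features to stay almost constant. Here the neurons must travel a distance of order one, while their features change over a much smaller distance. Mean-field results [12, 13] allow large movements, but they are qualitative in the width and conditional on the convergence of the flow. From [12] we take the idea that a well-spread initialization should keep neurons available wherever they will be needed.

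### 1.3 Main contributions

We give what is, to our knowledge, the first global convergence guarantee at finite width for these networks. We prove that:

1. gradient descent on the reconstruction loss of [1] succeeds for every convex target and every sample distribution, without any smoothness assumption, if the initialization covers the target (Theorem 3.1);
2. for finitely many noiseless samples in general position, it converges to an exact global minimizer (Corollary 3.1);
3. covering cannot be dropped, and is the exact threshold for the radius of a uniform initialization when the target is a ball (Theorem 3.2);
4. the same training solves a PDE-constrained free boundary problem (Theorem 3.3).

The width needed for a loss $\delta$ is $\delta^{-O(d)}$, while $\delta^{-\Omega(d)}$ neurons are needed merely to represent all targets.

The main tool is a comparison principle (Theorem 2.1). Forces that pull neurons outward expand volume exponentially fast, and the inverse of their flow stays holomorphic in a fixed complex tube for all time. As a result, they can extract only a few neurons from the target at once, and the remaining ones prevent the network from collapsing.

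## 2 Training dynamics of sublinear networks

### 2.1 Networks and initialization

Let $d\ge2$. We write $B(x,r)$ for closed balls, $B_r=B(0,r)$, and $h_K(u)=\max_{x\in K}x\cdot u$. The gauge function of a body $\Omega$ is the support function of its polar $\Omega^\circ$ [14]. Both parametrizations therefore amount to learning some $h_K$.

The network of [1] is the sublinear function $z\mapsto\beta\|z\|\log\sum_i\exp(w_i\cdot z/\|z\|)$. We keep the *temperature* $\beta$ fixed and call $x_i=\beta w_i$ the *neurons*. This change of variables only rescales the learning rate. For $X=(x_1,\dots,x_m)\in\mathbb R^{dm}$, set
$$
p_X(u)=\beta\log\sum_{i=1}^m e^{x_i\cdot u/\beta},\qquad \pi_i(u)=e^{(x_i\cdot u-p_X(u))/\beta}.
$$
The input $u$ ranges over a compact set $U\subset\{1\le\|u\|\le2\}$. The sublinear network is the case $U=\mathbb S^{d-1}$.

Throughout the paper we assume
$$
0<\beta\le\tfrac12,\qquad m\ge\beta^{-2d-2},\qquad \varepsilon:=\beta\log m\ \text{ is small}. \tag{1}
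$$
In particular $m$ is large and $1/m\le\beta\le\varepsilon$. We have $\sum_i\pi_i=1$ and $\nabla_{x_i}p_X=\pi_i u$. Since the entropy of $\pi$ is at most $\log m$,
$$
p_X-\varepsilon\le q_X:=\sum_i\pi_i\,x_i\cdot u\le\max_i x_i\cdot u\le p_X. \tag{2}
$$

Fix $R\ge1$. The initial neurons $x_i^0$ are drawn independently from a density $f_0\le R$ supported in $B_R$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $R$.

**Definition 2.1.** A convex body $K$ is *covered* if $B_{1/R}\subset K$ and $f_0\ge1/R$ almost everywhere on $K$.

Thus one starts from a large shape in the support parametrization, and from a small one in the gauge parametrization.

Suppose the first variation of the objective with respect to $p$ is a signed measure. A gradient step then has the form
$$
x_i^{k+1}=x_i^k-\int_U\pi_i^k(u)\,u\,d\nu_k(u), \tag{3}
$$
where $\nu_k=\nu_k^+-\nu_k^-$ includes the step size. We write $p_k,q_k,\pi^k$ for the quantities attached to $X^k$, and $\|\nu_k\|$ for the total variation. Expanding $\|X^{k+1}\|^2$ and summing gives
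$$
\sum_{k<N}\int q_k\,d\nu_k\le\frac{R^2m}{2}+\frac12\sum_{k<N}\|X^{k+1}-X^k\|^2. \tag{4}
$$

### 2.2 Outward forces

Let $T=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<\beta/2\}$. Let $\mathcal F$ be the set of holomorphic $1$-Lipschitz maps $T\to T$ that send $\mathbb R^d$ into itself. This set is closed under composition. The next statement is a complex version of the nonexpansiveness of proximal maps [15].

**Proposition 2.1.** *Let $\lambda$ be a finite positive measure on $U$, and let $F(z)=z+\int e^{z\cdot u/\beta}u\,d\lambda(u)$. Then $F$ is a bijection of $\mathbb R^d$ whose inverse extends to an element of $\mathcal F$. Moreover, for real $x$,*
$$
\det DF(x)\ge1+\frac1\beta\int e^{x\cdot u/\beta}\|u\|\,d\lambda(u). \tag{5}
$$

*Proof.* For $z\in\overline T$ we have $|\operatorname{Im}z\cdot u|\le\beta$, so $e^{z\cdot u/\beta}$ has positive real part. Hence
$$
\operatorname{Re}\big(\bar\xi\cdot DF(z)\xi\big)=\|\xi\|^2+\frac1\beta\int\operatorname{Re}(e^{z\cdot u/\beta})\,|\xi\cdot u|^2\,d\lambda\ge\|\xi\|^2\qquad(\xi\in\mathbb C^d).
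$$
Integration along segments gives $\|F(z)-F(z')\|\ge\|z-z'\|$ on $\overline T$. So $F$ is a biholomorphism from $T$ onto an open set, and $F(\overline T)$ is closed.

Since $t\sin t\ge0$ on $[-1,1]$, we have $\operatorname{Im}F(z)\cdot\operatorname{Im}z\ge\|\operatorname{Im}z\|^2$, and therefore $\|\operatorname{Im}F(z)\|\ge\|\operatorname{Im}z\|$. It follows that $F(T)\cap T=F(\overline T)\cap T$. This set is nonempty, open and closed in $T$, so it equals $T$. The same inequality shows that real points have real preimages.

Finally, (5) follows from $\|u\|\ge1$ and from $\det(I+S)\ge1+\operatorname{tr}S$ for positive semidefinite $S$. ∎

By (5), a neuron pulled far outward must have started near an almost critical value of a map in $\mathcal F$. That map depends on the initialization, so we need a bound that is uniform over $\mathcal F$. We obtain it by combining the entropy estimate for analytic functions [16] with an elementary case of the quantitative Sard theorem [17].

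Put $\eta=m^{-2d}$. For a ball $B$ and $\Psi\in\mathcal F$, define
$$
S_B(\Psi)=\{z\in\mathbb R^d:\ \|z-\Psi(x)\|\le\eta\ \text{ for some }x\in B\text{ with }|\det D\Psi(x)|\le\eta\}.
$$

**Proposition 2.2.** *Let $B$ be a ball of radius $4s$, where $\beta\le s\le1$. With probability at least $1-m^{-3}$, every set $S_B(\Psi)$, $\Psi\in\mathcal F$, contains at most*
$$
n_0=C_1(s/\beta)^d(\log m)^{d+1}
$$
*initial neurons. Here $C_1$ depends only on $d$ and $R$.*

*Proof.* Only the maps for which $S_B(\Psi)$ meets $B_R$ matter. These are bounded by $C$ at all points of $T$ within distance one of $B$.

Put $r_0=\beta/(4\sqrt d)$ and cover $B$ by $C(s/\beta)^d$ cubes of side $r_0$. At the center $x_0$ of a cube, the Taylor coefficients of $\zeta\mapsto\Psi(x_0+r_0\zeta)$ are bounded by $C$, by Cauchy's estimates. The cube corresponds to $\max_j|\zeta_j|\le1/2$, and $1/r_0\le Cm$. Hence the coefficients of degree at most $C\log m$, rounded to multiples of $m^{-C}$, determine $\Psi$ on the cube up to $\eta$ in $C^1$ norm. Choosing one map for each rounding pattern gives a deterministic $\eta$-net $\mathcal F_0\subset\mathcal F$ of the relevant maps in $C^1(B)$, with
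$$
\log|\mathcal F_0|\le C(s/\beta)^d(\log m)^{d+1}.
$$

If $\Psi$ is $\eta$-close to $\Psi_0\in\mathcal F_0$, then $S_B(\Psi)\subset S'(\Psi_0)$, where $S'$ is defined like $S_B$ with $C\eta$ in place of $\eta$. We bound the volume of this set. Cover $\{x\in B:|\det D\Psi_0(x)|\le C\eta\}$ by $Cr^{-d}$ balls of radius $r=m^{-2}$ centered in it. At each center, $D\Psi_0$ has a singular value at most $C\eta^{1/d}$. Also $\|D^2\Psi_0\|\le C/\beta\le Cm$ on $\mathbb R^d$. So the $C\eta$-neighborhood of the image of each ball lies in a box with $d-1$ sides of length $Cr$ and one side of length
$$
C(r\eta^{1/d}+mr^2+\eta)\le Cr/m.
$$
Thus $S'(\Psi_0)$ has volume at most $C/m$. It contains $n$ or more initial neurons with probability at most $C^n/n!\le C'e^{-n}$. A union bound over $\mathcal F_0$ concludes. ∎

### 2.3 A comparison principle

The following theorem says that if training only pushes $p$ down where $p\ge h_K$, then $p$ never falls much below $h_K$. This is not automatic, because moving a neuron changes $p$ in many directions at once.

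**Theorem 2.1.** *Let $M\ge1$. There are $A\ge1$ and $c_0>0$, depending only on $d,R,M$, such that the following holds with probability at least $1-1/m$ when $\varepsilon\le c_0$. Let $K$ be any covered body, and let $X^0,\dots,X^N$ follow (3) with arbitrary signed measures such that*

- *(a) $\nu_k\le0$ on $\{p_k<h_K\}$ for all $k<N$;*
- *(b) $\|\nu_k\|\le\beta$ for all $k<N$, and $\sum_{k<N}\|\nu_k\|\le m^2$;*
- *(c) $\sum_{k<N}\|X^{k+1}-X^k\|\le Mm\beta^{d+1}\sqrt{\log m}$.*

*Then $p_N\ge h_K-A\varepsilon$ on $U$.*

The measures may depend on the initialization in any way.

*Sketch of proof.* Take a ball of radius $s\asymp\varepsilon$ inside $K$, close to a given boundary point. It initially holds about $ms^d$ neurons, and by (a) these feel almost only outward forces. By Propositions 2.1 and 2.2, only a polylogarithmic number of them can be on their way out at any given time. Moving $ms^d$ neurons almost one at a time requires a Euclidean path of length about $ms^{d+1}$ in parameter space, up to logarithms. Condition (c) forbids this, so one neuron stays. Appendix A.1 contains the complete argument. ∎

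## 3 Application to reconstruction and shape optimization

### 3.1 Learning convex sets from samples

Given a probability measure $\mu$ on $U$ and measurable labels $y:U\to\mathbb R$, consider
$$
L(X)=\frac12\int(p_X-y)^2\,d\mu,\qquad X^{k+1}=X^k-\gamma\nabla L(X^k).
$$
This includes, up to normalization, the loss $\sum_j|p(z_j)-1|^2$ used in [1] for samples $z_j$ of the boundary of a body $\Omega$. Indeed, take $u_j=z_j/\|z_j\|$, $y(u_j)=1/\|z_j\|$, weights proportional to $\|z_j\|^2$, and $K=\Omega^\circ$.

**Theorem 3.1.** *Assume (1) with $\varepsilon\le c$. With probability at least $1-1/m$, the following holds simultaneously for all covered $K$, all $\mu$, all labels with $|y-h_K|\le\sigma\le c$, and all $0<\gamma\le c\beta$:*
$$
L(X^k)\le C(\varepsilon+\sigma)\quad\text{for every }k\ge\frac{m}{\gamma\varepsilon},
\qquad
\min_{k\le m/(\gamma\varepsilon)}\|p_k-y\|_{L^1(\mu)}\le C(\varepsilon+\sigma).
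$$

For $\sigma=0$, $\beta=m^{-1/(2d+2)}$ and $\gamma=c\beta$, the loss is at most $Cm^{-1/(2d+2)}\log m$ after $Cm^{1+1/(d+1)}$ steps. Neither bound depends on the number of samples or on their separation.

*Proof.* Write $r_k=p_k-y$, $L_k=L(X^k)$ and $g_k=\|\nabla L(X^k)\|$. The iteration is (3) with $\nu_k=\gamma r_k\mu$.

**Descent.** We have $L_0\le C$, $\|\nabla_Xp_X(u)\|\le2$ and $\|D_X^2p_X(u)\|\le4/\beta$. Hence $\|D^2L\|\le C/\beta$ within distance one of $\{L\le L_0\}$. For $\gamma\le c\beta$, induction gives
$$
\gamma g_k^2\le2(L_k-L_{k+1}),\qquad\|\nu_k\|\le\gamma\sqrt{2L_0}\le\beta. \tag{6}
$$

**Reduction to the negative residual.** By (2), $q_k=r_k+b_k$ with $1/(2R)\le b_k\le3R$. Therefore
$$
r_kq_k\ge r_k^2+\frac{|r_k|}{2R}-4R\,r_k^-.
$$
Together with (4) and (6), this yields
$$
\sum_{k<N}\gamma\big(L_k+\|r_k\|_{L^1(\mu)}\big)\le Cm+C\sum_{k<N}\gamma\sup_U r_k^-. \tag{7}
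$$

**Control of the negative residual.** The body $K'=(1-R\sigma)K$ is covered with $2R$ in place of $R$, and
$$
y-(2R^2+1)\sigma\le h_{K'}\le y.
$$
So condition (a) holds for $K'$. Let $A$ be given by Theorem 2.1, for a constant $M$ determined below, and put
$$
\delta=A\varepsilon+(2R^2+1)\sigma,\qquad N_*=\lceil m/(\gamma\delta)\rceil.
$$
We take $c$ small enough that $\delta\le1$. We claim that $r_N^-\le\delta$ for all $N\le N_*$.

Suppose this is known at all times before $N$. Since $N\gamma\delta\le2m$, (7) gives
$$
\sum_{k<N}\gamma\big(L_k+\|r_k\|_{L^1(\mu)}\big)\le Cm, \tag{8}
$$
with $C$ independent of $A$. This and (6) prove (b). By (6), summation by parts and (8),
$$
\sum_{k<N}(1+k\gamma)\,\gamma g_k^2\le2L_0+2\sum_{k<N}\gamma L_k\le Cm.
$$
Moreover $N\gamma\le2m^2$, so $\sum_{k<N}\gamma/(1+k\gamma)\le C\log m$. The Cauchy–Schwarz inequality now gives
$$
\sum_{k<N}\|X^{k+1}-X^k\|=\sum_{k<N}\gamma g_k\le M\sqrt{m\log m},
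$$
where $M$ depends only on $d$ and $R$. As $\sqrt m\le m\beta^{d+1}$, condition (c) holds. Theorem 2.1 gives $r_N^-\le\delta$, which proves the claim.

By (8), the average of $L_k+\|r_k\|_{L^1(\mu)}$ over $k<N_*$ is at most $C\delta$. Both assertions follow, since $L_k$ is nonincreasing. ∎

**Corollary 3.1.** *Let $U=\mathbb S^{d-1}$ and $\sigma=0$, and work on the event of Theorem 3.1.*

1. *Suppose that $\mu$ gives mass at least $t^{d-1}/R$ to every cap of radius $t\in[t_0,1]$, where $t_0\le c$. Then for $k\ge m/(\gamma\varepsilon)$, the body with support function $p_k$ is within Hausdorff distance $C(t_0+\varepsilon^{1/(d+1)})$ of $K$.*
2. *Suppose that $\mu$ consists of finitely many atoms $u_j$, and that any $d+1$ or fewer of the samples $z_j=u_j/h_K(u_j)$ are affinely independent. If $\varepsilon$ is small enough in terms of the data and $R$, then $L(X^k)\to0$ geometrically and $X^k$ converges to a global minimizer.*

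*Proof.* (1) The distance is $E=\sup_U|p_k-h_K|$. By sublinearity, $p_k-h_K$ is $(2R+E)$-Lipschitz. So its modulus is at least $E/2$ on a cap of radius $t=c\min(E,1)$. Either $t<t_0$, or $E^2t^{d-1}\le CL_k\le C\varepsilon$. Both cases give the bound.

(2) Write $y_j=h_K(u_j)$. A minimal linear relation $\sum\lambda_ju_j=0$ has at most $d+1$ terms, so affine independence forces $\sum\lambda_jy_j\ne0$. There are finitely many such relations up to scaling. Hence there is $\tau>0$ such that, for every $x\in\mathbb R^d$, the vectors $u_j$ with $|x\cdot u_j-y_j|\le\tau$ are linearly independent.

For small $\varepsilon$ and $k\ge m/(\gamma\varepsilon)$, all residuals at the atoms are at most $\tau/2$ in modulus. If $|x_i^k\cdot u_j-y_j|>\tau$, it follows that $\pi_i^k(u_j)\le e^{-\tau/(2\beta)}=m^{-\tau/(2\varepsilon)}$. Choose $j$ with the largest $|r_k(u_j)|$, and then $i$ with $\pi_i^k(u_j)\ge1/m$. Linear independence gives
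$$
\|\nabla_{x_i}L(X^k)\|\ge\big(c'm^{-1}-C'm^{-\tau/(2\varepsilon)}\big)|r_k(u_j)|,
$$
with constants depending on the data. Thus $g_k^2\ge c''L_k/m^2$, and (6) gives geometric decay. Since $g_k\le C\sqrt{L_k}$, the steps are summable. ∎

**Remark 3.1.** The exponent in Theorem 3.1 has the right order in $d$. Let $\mu$ be uniform on the sphere. Cutting caps off the unit ball produces $\exp(ct^{-(d-1)/2})$ support functions that are $t$-separated in $L^2(\mu)$ [18]. Networks close to them have bounded neurons, so at a given temperature they admit a $t/4$-net of size $(C/t)^{dm}$. Up to logarithms, the worst-case loss is therefore at least $m^{-4/(d-1)}$, whatever the algorithm.

**Remark 3.2.** For $U=\{(\xi,1):\|\xi\|\le1\}$, the model is the log-sum-exp network of [5]. Let $y$ be a $1$-Lipschitz convex function of $\xi$, shifted so that $2\le y\le4$. Then $y=h_K$ on $U$, where $K\subset B_6$ is the closed convex hull of $B_1$ and of the coefficients of the affine maps supporting $y$ at interior points. Theorem 3.1 thus gives global convergence for convex regression with an arbitrary design, starting from neurons uniform on $B_6$.

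### 3.2 Is the covering needed?

Let $K=B_1$, $U=\mathbb S^{d-1}$ and $y=1$, and draw the neurons uniformly from $B_\rho$. Theorem 3.1 applies for every $\rho\ge1$. Its conclusion fails for every $\rho<1$.

**Theorem 3.2.** *Let $0<\rho<1$. There are a probability measure $\mu$ with three atoms and a constant $c_0>0$, depending only on $d$ and $\rho$, with the following property. If (1) holds with $\varepsilon\le c_0$, and $0<\gamma\le c_0\beta$, then with probability at least $1-\beta$,*
$$
L(X^k)\ge c_0\qquad\text{for all }k\le e^{c_0/\beta}/\gamma.
$$

*Sketch of proof.* Take one heavy direction and two light ones on either side of it. The neuron leading in the heavy direction gets the largest gradient, so its lead increases. It leaves the cloud alone and then takes over the two light directions. All other neurons freeze, and one neuron cannot fit the three labels. The details are in Appendix A.2. ∎

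### 3.3 A free boundary problem

The comparison principle also applies to objectives that depend on a PDE. Let $\Gamma$ be the fundamental solution of $-\Delta$, and let $G_\Omega$ be the Dirichlet Green function of $\Omega$ with pole at $0$. Define $\operatorname{Rob}(\Omega)=\lim_{x\to0}(\Gamma-G_\Omega)(x)$.

Let $\Omega_*$ be a convex body with $C^\infty$ boundary and $0$ in its interior. Let $f>0$ be the $0$-homogeneous function equal to $\|\nabla G_{\Omega_*}\|^2$ on $\partial\Omega_*$. Recovering $\Omega_*$ from $f$ is a free boundary problem of the type studied by Beurling [19]. Its energy is
$$
J(\Omega)=\operatorname{Rob}(\Omega)+\int_\Omega f.
$$
Take $U=\mathbb S^{d-1}$, and let $\Omega_X$ be the body with gauge $p_X$. Let $\Omega_k$ be the iterates of gradient descent on $X\mapsto J(\Omega_X)$ with step $\gamma$. In this subsection the constants may also depend on $\Omega_*$.

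**Theorem 3.3.** *Suppose that $\Omega_*^\circ$ is covered, $m\ge\beta^{-2d-3}$ and $\varepsilon\le c$. Let $\gamma$ be small enough in terms of $m,\beta,R,\Omega_*$, and let $N_*=\lceil m/(\gamma\varepsilon)\rceil$. With probability at least $1-1/m$,*
$$
\frac1{N_*}\sum_{k<N_*}\operatorname{Vol}(\Omega_k\,\triangle\,\Omega_*)\le C\sqrt\varepsilon.
$$

*Proof.* The map $X\mapsto J(\Omega_X)$ is smooth where $p_X>0$ [20, Chapter 5]. Hadamard's formula states that the variation of $J$ under a normal velocity $V$ is $\int_{\partial\Omega}(f-\|\nabla G_\Omega\|^2)V$. So the iteration is (3) with
$$
d\nu_k(u)=\gamma\,\big(\|\nabla G_{\Omega_k}\|^2-f\big)\big(u/p_k(u)\big)\;p_k(u)^{-d-1}\,du.
$$
Put $t_1=1+C_2\sqrt\varepsilon$ and $1/t_2=1/t_1-AR\varepsilon$. The constants are chosen in the order $M$, $A$, $C_2$, $c$, so that $t_2\le2$. We show by induction that $\Omega_N\subset t_2\Omega_*$ for $N\le N_*$. It suffices to check the hypotheses of Theorem 2.1 for $K=(t_1\Omega_*)^\circ$, with $2R$ in place of $R$.

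**Conditions (b) and (c).** If $\partial\Omega$ is at distance $a$ from $0$, comparison with a supporting half-space gives $\operatorname{Rob}(\Omega)\ge\Gamma(2a)$. So the bodies $\Omega\subset2\Omega_*$ with $J(\Omega)\le J(\Omega_0)\le C$ contain a fixed ball around $0$. The same comparison bounds $\|\nabla G_\Omega\|$ on their boundaries. The corresponding parameters lie in a compact subset of $\{X:p_X>0\}$. For small $\gamma$ we therefore have, at each time $k<N$,
$$
\|X^{k+1}-X^k\|^2\le2\gamma\big(J(\Omega_k)-J(\Omega_{k+1})\big),\qquad\|\nu_k\|\le C\gamma\le\beta.
$$
Also $\Omega_N\subset3\Omega_*$, so $J(\Omega_N)\ge-C$. It follows that $\sum\|\nu_k\|\le Cm/\varepsilon\le m^2$. The path length is at most $C\sqrt{m/\varepsilon}\le Mm\beta^{d+1}$, with $M$ independent of $A$ and $C_2$.

**Condition (a).** Let $k<N$ and $x\in\partial\Omega_k\setminus t_1\Omega_*$. The point $x'\in\partial(t_2\Omega_*)$ on the same ray is within $C\varepsilon$ of $x$. By scaling, $\xi=\nabla G_{t_2\Omega_*}(x')$ has norm $t_2^{1-d}\sqrt{f(x)}$. On $\Omega_k\cap B(x,\sqrt\varepsilon)$,
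$$
G_{\Omega_k}(z)\le G_{t_2\Omega_*}(z)\le(\xi\cdot(z-x))_++C\varepsilon.
$$
Let $e$ be the inner normal of $\Omega_k$ at $x$. By convexity, $\Omega_k\cap B(x,\sqrt\varepsilon)$ lies in the half-ball with axis $e$. Compare $G_{\Omega_k}$ with the harmonic function in this half-ball that vanishes on the flat part and equals the right side above on the hemisphere. Odd reflection and Poisson's formula give, for $v$ uniform on the sphere,
$$
\|\nabla G_{\Omega_k}(x)\|\le2d\,\mathbb E\big[(\xi\cdot v)_+(e\cdot v)_+\big]+C\sqrt\varepsilon\le\|\xi\|+C\sqrt\varepsilon.
$$
The last step uses Cauchy–Schwarz and $\mathbb E[(e\cdot v)_+^2]=1/(2d)$. Here $C$ does not depend on $C_2$. For large $C_2$ the result is at most $\sqrt{f(x)}$, which is (a). The induction is complete.

**Conclusion.** Let $\Theta(\Omega)=\frac{d}{dt}J(t\Omega)|_{t=1}$, so that $\int p_k\,d\nu_k=-\gamma\Theta(\Omega_k)$. By (2) and (4), the average of $-\Theta(\Omega_k)$ over $k<N_*$ is at most $C\varepsilon$. Scaling gives
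$$
\Theta(\Omega)=d\int_\Omega f-(d-2)\operatorname{Rob}(\Omega)\quad(d\ge3),\qquad\Theta(\Omega)=2\int_\Omega f-\frac1{2\pi}\quad(d=2).
$$
Now $\operatorname{Rob}$ decreases as the domain grows, and $\Theta(\Omega_*)=0$. Hence
$$
-\Theta(\Omega_k)\ge c\operatorname{Vol}(t_2\Omega_*\setminus\Omega_k)-C\sqrt\varepsilon.
$$
Since $\operatorname{Vol}(t_2\Omega_*\setminus\Omega_*)\le C\sqrt\varepsilon$, the theorem follows. ∎

## 4 Discussion

Theorems 3.1 and 3.2 concern the same loss, width and temperature. The outcome of training is thus decided by the initialization, and no bound on the width alone can guarantee fast convergence.

**Limitations.** We analyze gradient descent at a fixed temperature, whereas [1] mainly uses L-BFGS and includes $\beta$ among the parameters. Any method that does not increase the loss preserves our loss bound once it has been reached. The exponent $1/(2d+2)$ is probably not optimal. Noise is measured in the uniform norm, and with noise we do not claim convergence to the exact least-squares estimator. We have not treated the Minkowski, torsion or eigenvalue problems of [1], for which we do not know how to verify condition (a).

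**Broader impact.** The results suggest a simple rule: spread the neurons through a ball containing the target (its polar, for gauge networks), and freeze the temperature in a first phase of training.

## 5 Conclusion

Gradient descent on sublinear networks fits every covered convex body, with width and number of steps polynomial in the accuracy for each fixed dimension. The underlying comparison principle does not depend on the form of the objective. The main remaining question is whether a similar guarantee holds for shape functionals that have no maximum principle.

## A Proofs

### A.1 Proof of Theorem 2.1

Let $s=a\varepsilon$, where $a\ge2$ is a large constant chosen below. We take $c_0$ so small that $7Rs\le1$.

**The good event.** Fix an $s$-net $Z$ of $B_R$ with at most $Cs^{-d}\le m$ points. We require two properties for every $z_0\in Z$:

- the conclusion of Proposition 2.2 holds for $B(z_0,4s)$;
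- if $f_0\ge1/R$ almost everywhere on $B(z_0,s)$, this ball contains at least $c_1ms^d$ initial neurons.

Here $c_1>0$ depends only on $d$ and $R$. Since $ms^d\ge\sqrt m$, Proposition 2.2 and Chernoff's inequality show that this event has probability at least $1-1/m$. The rest of the proof is deterministic.

**Reduction to one ball.** Fix $u_*\in U$, and choose $z\in K$ with $z\cdot u_*=h_K(u_*)$. As $B_{1/R}\subset K$, convexity gives $B((1-7Rs)z,7s)\subset K$. So there is $z_0\in Z$ with
$$
B(z_0,6s)\subset K,\qquad\|z_0-z\|\le(7R^2+1)s.
$$
Let $I$ be the set of neurons that start in $B(z_0,s)$, and let $\ell_i^k=\sum_{j<k}\|x_i^{j+1}-x_i^j\|$. If $\ell_i^N\le3s$ for some $i\in I$, then
$$
p_N(u_*)\ge x_i^N\cdot u_*\ge h_K(u_*)-2(7R^2+5)s.
$$
This is the assertion, with $A=2(7R^2+5)a$. It remains to find such an $i$.

**Few neurons are in transit.** Say that $i\in I$ is *in transit* at time $k$ if $s\le\ell_i^k\le3s$. We claim that at most $n_0$ neurons are in transit at any time $k\le N$. Define
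$$
F_j(x)=x+\int e^{(x\cdot u-p_j(u))/\beta}\,u\,d\nu_j^-(u),\qquad\Psi_k=F_0^{-1}\circ\dots\circ F_{k-1}^{-1}.
$$
These maps are the same for all neurons, and $\Psi_k\in\mathcal F$ by Proposition 2.1.

Let $i$ be in transit at time $k$. For $j\le k$ we have $x_i^j\in B(z_0,4s)$, and so $x_i^j\cdot u\le h_K(u)-2s$ on $U$. By (a), $\pi_i^j\le e^{-2s/\beta}=m^{-2a}$ holds $\nu_j^+$-almost everywhere for $j<k$. By (b), for large $a$,
$$
\sum_{j<k}\|x_i^{j+1}-F_j(x_i^j)\|\le2m^{2-2a}\le\eta. \tag{9}
$$
Consider the backward orbit $v^k=x_i^k$, $v^j=F_j^{-1}(v^{j+1})$. Each $F_j^{-1}$ is $1$-Lipschitz, so (9) gives $\|v^j-x_i^j\|\le\eta$ for all $j\le k$. In particular,
$$
\|\Psi_k(x_i^k)-x_i^0\|\le\eta.
$$

Put $t_j=\int\pi_i^j\|u\|\,d\nu_j^-$. Then $t_j\le2\beta$ by (b), and $\sum_{j<k}t_j\ge\ell_i^k-\eta\ge s/2$ by (9). From (5) and $1+t\ge2^t$ on $[0,1]$,
$$
\det DF_j(v^j)\ge1+e^{-2\eta/\beta}\frac{t_j}{\beta}\ge1+\frac{t_j}{2\beta}\ge2^{t_j/(2\beta)}.
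$$
The chain rule gives, for large $a$,
$$
0<\det D\Psi_k(x_i^k)\le2^{-s/(4\beta)}=m^{-(a\log2)/4}\le\eta.
$$
Thus $x_i^0\in S_{B(z_0,4s)}(\Psi_k)$, and the claim follows from Proposition 2.2.

**Counting.** Suppose that $\ell_i^N>3s$ for all $i\in I$. A single step has length at most $2\beta$. So each $i\in I$ travels at least $2s-2\beta\ge s$ during the steps that it begins in transit. Applying Cauchy–Schwarz at each time, and then (c), we get
$$
c_1ms^{d+1}\le|I|\,s\le\sqrt{n_0}\sum_{k<N}\|X^{k+1}-X^k\|\le\sqrt{n_0}\,Mm\beta^{d+1}\sqrt{\log m}.
$$
Insert $s=a\beta\log m$ and $n_0=C_1a^d(\log m)^{2d+1}$. The inequality becomes $c_1a^{d/2+1}\le M\sqrt{C_1}$, which is false for large $a$. ∎

### A.2 Proof of Theorem 3.2

Choose $\alpha\in(0,\pi/4)$ with $\cos\alpha>\rho$. Then choose $\kappa>0$ so small that
$$
(1-2\kappa)\cos\alpha\ge\rho+6\kappa,\qquad(\rho+2\kappa)\cos\alpha+2\kappa\le\rho-\kappa,\qquad\cos\alpha\le1-3\kappa. \tag{10}
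$$
Let $u_0,e$ be orthonormal and $u_\pm=\cos\alpha\,u_0\pm\sin\alpha\,e$. The measure $\mu$ gives mass $1-2\omega$ to $u_0$ and mass $\omega$ to each of $u_\pm$, where $\omega\le1/4$ is small. Below, $c$ and $C$ depend on $d,\rho,\alpha,\kappa$ but not on $\omega$. We choose $c_0$ last, so that terms of the form $m^Ce^{-c/\beta}$ are negligible.

Write $a_i=x_i\cdot u_0$ and $b_i=x_i\cdot e$. Label the neurons so that $a_1^0$ is the largest, and set
$$
g_i^k=\frac{a_1^k-a_i^k}{\beta},\qquad Q=m\beta^{(d+1)/2}\ge\beta^{-2},\qquad\phi(g)=\int_g^\infty\frac{dt}{e^t-1}.
$$

**The initialization.** By Chernoff's inequality, with probability at least $1-3e^{-cQ}$ each of the three caps $\{x\cdot u_j\ge\rho-\beta\}$ contains at least $cQ$ neurons. Given $a_1^0\ge\rho-\beta$, the other gaps $g_i^0$ are independent, with density at most $C\beta^{(d+1)/2}(1+g)^{(d-1)/2}$. A union bound and Chebyshev's inequality give
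$$
\min_{i\ge2}g_i^0\ge m^{-2},\qquad\sum_{i\ge2}\phi(g_i^0/2)\le CQ, \tag{11}
$$
outside an event of probability $C/m+C/Q$. The total failure probability is at most $\beta$.

Let $I=\{i:a_i^0\ge\rho-\kappa^2/2\}$. Then $1\in I$, and $|b_i^0|\le\kappa$ for $i\in I$.

**First phase.** Let $k_1$ be the first time at which $a_1\ge1-\kappa$. We claim that $k_1$ is finite and that, for $k\le k_1$,
$$
|b_1^k|\le2\kappa,\qquad\|x_i^k-x_i^0\|\le\kappa\ \ (i\in I\setminus\{1\}),\qquad\|x_i^k-x_i^0\|\le\beta\ \ (i\notin I). \tag{12}
$$
Assume (12) for $k<N$, where $N\le k_1$ and $N\gamma\le m$. At these times all $x_i\cdot u_j$ are at most $1-\kappa$, so the three residuals are at most $-\kappa/2$. The directions $u_j$ have positive inner products, so every $x_i\cdot u_j$ is nondecreasing. The residuals are therefore at least $-1$, and
$$
\pi_i^k(u_j)\le CQ^{-1}e^{(x_i^k\cdot u_j-\rho)/\beta}. \tag{13}
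$$
Write the step of neuron $i$ as $\lambda_i^ku_0+\zeta_i^k$, where
$$
\lambda_i^k=\gamma(1-2\omega)|r_k(u_0)|\,\pi_i^k(u_0),\qquad\|\zeta_i^k\|\le\gamma\omega\big(\pi_i^k(u_+)+\pi_i^k(u_-)\big).
$$

*Neurons of $I\setminus\{1\}$.* By (10) and (13), $\sum_{k<N}\|\zeta_i^k\|\le me^{-c/\beta}\le m^{-4}$. Since $\zeta_1^k\cdot u_0\ge0$, (11) gives
$$
g_i^k\ge\tilde g_i^k:=\frac{g_i^0}{2}+\frac1\beta\sum_{l<k}(\lambda_1^l-\lambda_i^l).
$$
We have $\lambda_1^k=e^{g_i^k}\lambda_i^k\le\beta$. So by induction $g_i^k>0$, and
$$
\tilde g_i^{k+1}-\tilde g_i^k=\frac{(e^{g_i^k}-1)\lambda_i^k}{\beta}\in\big[0,\min(1,g_i^k)\big].
$$
It follows that $e^{\tilde g_i^{k+1}}-1\le4(e^{g_i^k}-1)$, and hence $\lambda_i^k\le4\beta\big(\phi(\tilde g_i^k)-\phi(\tilde g_i^{k+1})\big)$. Summing,
$$
\sum_{k<N}\lambda_i^k\le4\beta\,\phi(g_i^0/2)\le C\varepsilon. \tag{14}
$$
This proves the second bound of (12) at time $N$.

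*The leader.* If $a_1^k\le\rho+2\kappa$, then (10) and (13) give $\pi_1^k(u_\pm)\le1/m\le\pi_1^k(u_0)$. Otherwise $\pi_1^k(u_0)\ge1/2$. In both cases $\|\zeta_1^k\|\le C\omega\lambda_1^k$. As $\sum_{k<N}\lambda_1^k\le a_1^N-a_1^0\le1$, the first bound of (12) holds at time $N$ for small $\omega$.

*The remaining neurons.* For $i\notin I$, (13) gives $\lambda_i^k\le\gamma e^{-c/\beta}$. On the other hand $\sum_i\lambda_i^k\ge\gamma\kappa/4$. Summing over $k<N$ and using (11) and (14), we obtain
$$
N\gamma\le C\beta Q\le m/2.
$$
By (13), a neuron $i\notin I$ has therefore moved by at most
$$
N\gamma\big(e^{-c/\beta}+C\omega/Q\big)\le me^{-c/\beta}+C\omega\beta\le\beta
$$
for small $\omega$. This closes the induction. The restriction $N\gamma\le m$ is never reached, so $k_1$ is finite. Before time $k_1$ the loss is at least $\kappa^2/8$.

**Second phase.** Consider the region
$$
1-2\kappa\le a_1\le2,\qquad|b_1|\le3\kappa,\qquad\|x_i\|\le\rho+2\kappa\quad(i\ge2).
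$$
At time $k_1$ these inequalities hold with margin $\kappa$. In this region, (10) gives $x_1\cdot u_j\ge\rho+3\kappa$, so $1-\pi_1(u_j)\le e^{-c/\beta}$ for all three directions. Up to an error $C\gamma e^{-c/\beta}$ per step, the neurons $i\ge2$ are at rest and $(a_1,b_1)$ follows gradient descent on
$$
P(a,b)=\tfrac12(1-2\omega)(a-1)^2+\omega(a\cos\alpha-1)^2+\omega b^2\sin^2\alpha.
$$
An exact step moves $a$ toward a fixed point of $[1,\sqrt2]$ and $b$ toward $0$, without overshooting. The iterates therefore stay in the region for at least $e^{c/(2\beta)}/\gamma$ steps. During this time $L\ge\min P-Ce^{-c/\beta}$. Since $\cos\alpha<1$, we have $\min P>0$, and the theorem follows. ∎
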